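# The number of terms needed in multivariate local polynomial regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A derivative of a $d$-variate regression function can be estimated by a local polynomial fit from which many terms have been dropped. We determine how many terms must remain. The setting is estimation at an interior point, with a $C^s$ regression function, a positive $C^b$ design density and a bandwidth of the optimal order. Among all estimators that see the responses only through $m$ sums with fixed kernel weights, we find the least $m$ that gives the optimal rate, and the least $m$ that reproduces the full fit of degree $s-1$ to first order. Both numbers are dimensions of explicit spaces of polynomials, and both are attained by local instrumental variable fits. If $2b+2\ge s$, then $O(d^{\lfloor s/2\rfloor})$ terms reproduce a full fit, whose size is of order $d^{s-1}$. For a pure second derivative, with a symmetric product kernel, $s=4$ and $b=2$, the two numbers are $d+2$ and $3d$. The partial local cubic estimator of Yang and Tschernig has $5d-1$ terms.

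*Keywords*: Design adaptivity; Equivalent kernel; Lower bound; Orthogonal polynomials; Partial local regression; Second derivatives

## 1. Introduction

Local polynomial regression attains the optimal rate of convergence (Stone, 1980), and its leading bias is free of the design density; see Fan (1992), Ruppert and Wand (1994) and Masry (1996). In several variables it requires many regressors. To estimate the second derivatives in their plug-in bandwidth, Yang and Tschernig (1999) therefore kept only $5d-1$ of the $\binom{d+3}{3}$ terms of a local cubic. They showed that the rate is preserved and that the leading bias still does not involve the design.

Other incomplete fits have been used for particular purposes. Tschernig and Yang (2000) dropped the cross-terms from a local quadratic. In additive models, Fan *et al*. (1998) and Severance-Lossin and Sperlich (1999) used fits that are polynomial in the direction of interest and constant in the others. For univariate densities, Hjort and Jones (1996) observed that the order of the bias depends on the number of local parameters. These papers analyse given fits. We know of no result that says how small a fit can be, or that gives any lower bound.

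We answer this question for every dimension, degree and derivative, and for every integer order of smoothness of the design density. The size of an estimator is the number of kernel-weighted sums of the responses that it uses. For a local fit this is the number of regressors. Our lower bounds also cover arbitrary non-linear functions of such sums, even when the design density is known.

The answer has three parts. Roughness of the design requires all polynomials up to a certain degree. The optimal rate requires, in addition, the derivatives of the polynomial that represents the target. Reproducing the full fit further requires certain derivatives of the polynomial that represents its bias. Nothing else is needed.

The algebraic tools are classical. The space of derivatives of a polynomial is Macaulay's inverse system (Iarrobino and Kanev, 1999), and Nisan and Wigderson (1997) used its dimension to bound the size of arithmetic circuits. Our degree-by-degree count follows the pattern of minimal partial realization and triangular rank completion (Tether, 1970; Woerdeman, 1989), and it uses lowest order terms as in de Boor and Ron (1990).

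Section 2 sets up the problem, and Section 3 gives the two minimal numbers. Section 4 treats least squares fits and identifies the monomials that can be deleted. Section 5 works out the case of a second derivative, Section 6 tabulates the savings and Section 7 concludes. Appendix A deals with spherically symmetric kernels. The assumptions are listed in Appendix B, together with the proofs.

## 2. Background

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from

$$Y=f(X)+g(X)\epsilon,$$

where $X\in R^d$ has density $p$, and $\epsilon$ is independent of $X$ with mean 0 and variance 1. Fix a point $x$ and integers $s\ge1$ and $b\ge0$. By a *model* we mean any choice of $p$, $f$, $g$ and error law such that, near $x$, $p$ is positive and $C^b$, $f$ is $C^s$ and $g$ is continuous. The bandwidth satisfies $h\asymp n^{-1/(2s+d)}$. The kernel $K\ge0$ on $R^d$ is bounded, with compact support and positive integral. These are assumptions 1–4 of Appendix B. Put $U_i=(X_i-x)/h$.

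Denote by $P_j$ the polynomials of degree at most $j$ and by $H_j$ the homogeneous polynomials of degree $j$. Both spaces are $\{0\}$ for $j<0$. We use the inner products

$$\langle q,\phi\rangle=\int Kq\phi,\qquad [q,\phi]=q(\partial)\phi(0).$$

The second makes distinct monomials orthogonal and satisfies $[A,q\phi]=[q(\partial)A,\phi]$.

The target is $\theta=G(\partial)f(x)$, where $0\ne G\in H_r$ and $r<s$. Thus $G=1$ gives $f(x)$, and $G=u_\lambda^2$ gives $f_{\lambda\lambda}(x)$.

Let $V$ and $V'$ be subspaces of $P_{s-1}$ of equal dimension, such that no non-zero element of $V$ is $\langle\cdot,\cdot\rangle$-orthogonal to $V'$. The *local fit with regressors $V$ and instruments $V'$* is $\tilde\theta=h^{-r}[G,\hat v]$, where $\hat v\in V$ solves

$$\sum_{i=1}^nK(U_i)\,v'(U_i)\{Y_i-\hat v(U_i)\}=0\qquad\text{for all }v'\in V'.\tag{2.1}$$

We set $\hat v=0$ if the system is singular. Least squares is the case $V'=V$. The *full fit* $\hat\theta$ has $V=V'=P_{s-1}$.

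Define $\psi\in P_{s-1}$ by $\langle\psi,\phi\rangle=[G,\phi]$ for $\phi\in P_{s-1}$, so that $K\psi$ is the equivalent kernel. Write $L(\phi)=\langle\psi,\phi\rangle$. There is a unique $F\in H_s$, the *bias form*, such that

$$L(\phi)=[G+F,\phi]\qquad\text{for all }\phi\in P_s.\tag{2.2}$$

The usual expansion of the full fit, which also follows from lemmas 1 and 2 below, is

$$\hat\theta-\theta=h^{s-r}F(\partial)f(x)+\frac{1}{nh^{d+r}p(x)}\sum_{i=1}^n(K\psi)(U_i)\,g(X_i)\epsilon_i+o_p(h^{s-r}).\tag{2.3}$$

An estimator $\tilde\theta$ is *rate optimal* if $\tilde\theta-\theta=O_p(h^{s-r})$ in every model. It is *equivalent* to the full fit if $\tilde\theta-\hat\theta=o_p(h^{s-r})$ in every model. An equivalent estimator satisfies (2.3), so it has the same asymptotic bias and variance as $\hat\theta$.

Finally, put

$$S_n(w)=\frac1{nh^d}\sum_{i=1}^nw(U_i)Y_i.$$

An estimator *uses $m$ sums* if it is a measurable function of $X_1,\dots,X_n$ and $S_n(w_1),\dots,S_n(w_m)$. Here the $w_j$ are bounded, measurable, compactly supported functions that depend neither on $n$ nor on the model. They may change sign and need not be related to $K$. The function that combines the sums may depend on $n$ and on $p$. The fit (2.1) uses $\dim V$ sums.

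## 3. The minimal number of terms

Let $t=s-b-1$ and, with $q$ ranging over all polynomials, define

$$D=\{q(\partial)G\},\qquad E=D+\{q(\partial)F:\ q(\partial)G=0\}.$$

Both are subspaces of $P_{s-1}$ that contain the constants and are spanned by homogeneous polynomials.

**Theorem 1.** Under assumptions 1–4, the least number of sums used by a rate optimal estimator is

$$m_{\rm rate}=\dim(P_t+D).$$

It is attained by a fit (2.1) with regressors $P_t+D$ and suitable instruments.

**Theorem 2.** Under assumptions 1–4, the least number of sums used by an estimator equivalent to the full fit is

$$m_{\rm eq}=\dim(P_t+E).$$

It is attained by a fit (2.1) with regressors $P_t+E$ and suitable instruments.

The instruments are obtained from the moments of $K$ by solving linear equations. They do not depend on $p$, so knowledge of the design density saves no terms.

As a first example, take $G=1$, $s=2$ and a symmetric product kernel. If $b\ge1$ then $m_{\rm rate}=1$, which is attained by the Nadaraya–Watson estimator. However, $m_{\rm eq}=d+1$ for every $b$, so the local linear estimator cannot be shortened. Nor can any full fit be shortened when $b=0$, since then $P_t=P_{s-1}$. With higher degrees and smoother designs the saving is large.

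**Corollary 1.** Under assumptions 1–4, if $2b+2\ge s$ then, for every $G$ and $K$,

$$m_{\rm eq}\le3\binom{d+\lfloor s/2\rfloor}{d}.$$

The full fit has $\binom{d+s-1}{d}$ terms, so the exponent of $d$ is roughly halved.

## 4. Partial local least squares

Let $O_j$ be the $\langle\cdot,\cdot\rangle$-orthogonal complement of $P_{j-1}$ in $P_j$, and let $Q_j$ be the orthogonal projection onto $O_j$. Call $V\subset P_{s-1}$ *layered* if $V=\bigoplus_j(V\cap O_j)$. For $\kappa\in\{s-1,s\}$ define the layered space

$$V_\kappa=P_t+\sum_{j=0}^{s-1}Q_j(\psi P_{\kappa-j}).$$

**Theorem 3.** Under assumptions 1–4, the least squares fit on a layered space $V$ is rate optimal if and only if $V\supset V_{s-1}$. It is equivalent to the full fit if and only if $V\supset V_s$. Moreover,

$$\dim V_{s-1}\le m_{\rm rate}+s\dim D,\qquad \dim V_s\le m_{\rm eq}+s\dim D.$$

For a partial derivative, $G=u^\nu$, the dimension of $D$ is $c_\nu=\prod_l(\nu_l+1)$. The cost of insisting on least squares is then bounded independently of $d$ and $K$.

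We next consider fits that are obtained by deleting monomials. Order multi-indices co-ordinatewise and let $e_l$ be the $l$th unit vector. A set $\Lambda$ is a *lower set* if $\alpha\in\Lambda$ and $\alpha'\le\alpha$ imply $\alpha'\in\Lambda$. The terms of Yang and Tschernig (1999) form a lower set. A *symmetric product kernel* has the form $\prod_lK_l(u_l)$ with each $K_l$ even.

**Theorem 4.** Under assumptions 1–4, let $K$ be a symmetric product kernel, $G=u^\nu$ and $s=|\nu|+2k$ with $k\ge1$. Consider least squares on $\{u^\alpha:\alpha\in\Lambda\}$, where $\Lambda\subset\{|\alpha|<s\}$ is a lower set.

(a) The fit is rate optimal if and only if $\Lambda$ contains all $\alpha$ with $|\alpha|\le t$ and all $\nu+2\beta$ with $|\beta|=k-1$.

(b) The fit is equivalent to the full fit if and only if $\Lambda$ contains all $\alpha$ with $|\alpha|\le t$ and all $\nu+2\beta+e_l$ with $|\beta|=k-1$ and $1\le l\le d$.

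If $k=1$, the condition in (b) is sufficient even when the factors of $K$ are not even.

In each case there is therefore a unique smallest lower set. For $k\ge2$, combining monomials does better than deleting them.

**Corollary 2.** In the setting of theorem 4, with symmetric $K$, let $b\ge|\nu|+k-1$. As $d\to\infty$ with $k$ and the non-zero entries of $\nu$ fixed,

$$m_{\rm eq}=c_\nu\binom dk+O(d^{k-1}),$$

whereas the smallest lower set in part (b) has $(2^k-1)\,c_\nu\binom dk+O(d^{k-1})$ elements.

## 5. Implementation for second derivatives

Let $G=u_\lambda^2$ and $s=4$. Let $K$ be a product of copies of a symmetric probability density with variance $\sigma_K^2$. Then

$$F=a\,u_\lambda^4+\frac{\sigma_K^2}{2}\sum_{l\ne\lambda}u_l^2u_\lambda^2$$

for a constant $a$; see (B.9) below, or equation (4.3) of Yang and Tschernig (1999). The operators that annihilate $G$ are generated by $\partial_\lambda^3$ and the $\partial_l$, $l\neq\lambda$. Hence $D$ is spanned by $1,u_\lambda,u_\lambda^2$, and $E$ is spanned by the $3d$ monomials

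$$1,\quad u_\lambda,\quad u_\lambda^2,\qquad u_l,\quad u_lu_\lambda,\quad u_lu_\lambda^2\quad(l\ne\lambda).\tag{5.1}$$

Theorems 1, 2 and 4 give Table 1.

**Table 1.** Numbers of terms needed for $f_{\lambda\lambda}(x)$

| Design density | $m_{\rm rate}$ | $m_{\rm eq}$ | Smallest equivalent lower set |
|---|---|---|---|
| $b=0$ | $\binom{d+3}3$ | $\binom{d+3}3$ | $\binom{d+3}3$ |
| $b=1$ | $\binom{d+2}2$ | $\binom{d+2}2+d-1$ | $\binom{d+2}2+d$ |
| $b=2$ | $d+2$ | $3d$ | $3d+1$ |
| $b\ge3$ | $3$ | $3d$ | $3d+1$ |

The row $b=2$ corresponds to the smoothness assumed by Yang and Tschernig. Its entries are attained as follows.

**Corollary 3.** Under assumptions 1–4, in the setting of this section with $b=2$:

(a) least squares on $1,u_1,\dots,u_d,u_\lambda^2$ is rate optimal;

(b) least squares on the terms (5.1) together with $u_\lambda^3$ is equivalent to the full cubic fit;

(c) the fit with regressors (5.1) is equivalent to the full cubic fit if its instruments are the terms (5.1) with the single term $u_\lambda$ replaced by $u_\lambda(u_\lambda^2-\sigma_K^2)$.

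Part (b) shows that the $2d-2$ columns $u_l^2$ and $u_l^2u_\lambda$, $l\ne\lambda$, can be removed from the partial local cubic estimator without any first-order effect.

## 6. Numerical illustration

Table 2 evaluates the formulae of Section 5 and Appendix A. The entries are exact counts.

**Table 2.** Sizes of full and reduced fits

| Target and conditions | Fit | $d=2$ | $3$ | $4$ | $6$ | $10$ |
|---|---|---|---|---|---|---|
| $f_{\lambda\lambda}$, symmetric product kernel, $b=2$ | Full cubic | 10 | 20 | 35 | 84 | 286 |
| | Yang and Tschernig | 9 | 14 | 19 | 29 | 49 |
| | Smallest equivalent | 6 | 9 | 12 | 18 | 30 |
| | Smallest rate optimal | 4 | 5 | 6 | 8 | 12 |
| $f$, spherical kernel, $b\ge1$ | Full cubic | 10 | 20 | 35 | 84 | 286 |
| | Smallest equivalent | 8 | 13 | 19 | 34 | 76 |
| $f$, spherical kernel, $b\ge2$ | Full quintic | 21 | 56 | 126 | 462 | 3003 |
| | Smallest equivalent | 15 | 29 | 49 | 111 | 351 |

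## 7. Conclusion

We have found the exact number of fixed kernel sums that are needed, at an interior point, to attain the optimal rate and to reproduce a full local polynomial fit. For a given partial derivative, least squares comes within a number of terms that is bounded in the dimension.

The results are pointwise and of first order. They do not compare finite sample risks, and they do not cover the integrated functionals in a plug-in bandwidth. The lower bounds do not apply to sums whose weights vary with $n$ other than through $h$, or with the design. An example of the latter is an estimator that divides each response by an estimate of $p(X_i)$ (Jones *et al*., 1994).

## Appendix A

For the regression function itself and a spherically symmetric kernel, least squares attains the lower bound exactly.

**Theorem 5.** Under assumptions 1–4, let $K$ be spherically symmetric, $G=1$, $s=2k$ and $b\ge k-1$. Then

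$$m_{\rm eq}=\binom{d+k}{k}+\binom{d+k-1}{k-1}-1,$$

and this number is attained by least squares on

$$V=P_k+\sum_{i=1}^{k-1}|u|^{2(k-i)}H_i.\tag{A.1}$$

For example, the cubic terms of a local cubic can be replaced by the $d$ terms $u_l|u|^2$.

## Appendix B

The assumptions are as follows.

(a) Near $x$, the density $p$ is positive and $b$ times continuously differentiable (assumption 1).

(b) Near $x$, $f$ is $s$ times continuously differentiable and $g$ is continuous. The error is independent of $X$, with mean 0 and variance 1 (assumption 2).

(c) The bandwidth is non-random and $h\asymp n^{-1/(2s+d)}$, so that $(nh^d)^{-1}\asymp h^{2s}$ (assumption 3).

(d) $K$ is non-negative, bounded, measurable and compactly supported, and $\int K>0$ (assumption 4).

Unless stated otherwise, orthogonality refers to $\langle\cdot,\cdot\rangle$. Remainders that are functions of $u$ are uniform on bounded sets. Write

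$$f_h(u)=f(x+hu),\qquad p_h(u)=\frac{p(x+hu)}{p(x)},\qquad A_n(\phi)=\frac1{nh^d}\sum_{i=1}^n\phi(U_i).$$

For non-random $\phi$ supported in a fixed compact set, a variance calculation gives

$$A_n(\phi)=p(x)\int\phi\,p_h+O_p(h^s\sup|\phi|).\tag{B.1}$$

### B.1. Upper bounds

For the fit (2.1), let $\Pi$ be the projection onto $V$ such that $\phi-\Pi\phi\perp V'$ for all $\phi$. For small $h$ there is a unique $v_h\in V$ for which the residual $R_h=f_h-v_h$ satisfies $p_hR_h\perp V'$. Since $\Pi(p_hR_h)=0$ and $(I-\Pi)v_h=0$,

$$R_h=(I-\Pi)f_h-\Pi\{(p_h-1)R_h\}.\tag{B.2}$$

As $p_h\to1$, it follows that $\|R_h\|=O(\|(I-\Pi)f_h\|)$ in the supremum norm on the support of $K$.

**Lemma 1.** For any fit (2.1), in every model,

$$h^r(\tilde\theta-\theta)=h^sF(\partial)f(x)-L(R_h)+\xi_n+o(h^s),$$

where $\xi_n=O_p(h^s)$. If $1\in V$ and $\psi\in V'$, then

$$\xi_n=\frac1{nh^dp(x)}\sum_{i=1}^n(K\psi)(U_i)\,g(X_i)\epsilon_i+o_p(h^s).$$

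*Proof.* Put $\xi_n=L(\hat v-v_h)$. Then $h^r\tilde\theta=L(\hat v)=L(f_h)-L(R_h)+\xi_n$. Taylor's theorem and (2.2) give $L(f_h)=h^r\theta+h^sF(\partial)f(x)+o(h^s)$.

The bilinear form $A_n(Kv'v)$ on $V'\times V$ converges in probability to the non-degenerate form $p(x)\langle v',v\rangle$. With probability tending to 1, equation (2.1) therefore holds and reads

$$A_n\{Kv'(\hat v-v_h)\}=A_n(Kv'R_h)+\frac1{nh^d}\sum_i(Kv')(U_i)\,g(X_i)\epsilon_i.$$

The first term on the right has mean 0, so it is $O_p(h^s\|R_h\|)$ by (B.1). The second is $O_p(h^s)$. Thus $\hat v-v_h=O_p(h^s)$. If $1\in V$ then $R_h\to0$, and the choice $v'=\psi$ gives the last assertion. ∎

For $\kappa\in\{s-1,s\}$ and $0\le j\le s-1$, let

$$J_j=\{\phi\in P_j:\ L(q\phi)=0\text{ for all }q\in P_{\kappa-j}\}.$$

By definition, $P_iJ_{j-i}\subset J_j$ for $0\le i\le j$. In particular the $J_j$ increase with $j$.

**Lemma 2.** Suppose that $\psi\in V'$, $P_t+P_0\subset V$ and

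$$(I-\Pi)P_j\subset J_j,\qquad 0\le j\le s-1.\tag{B.3}$$

Then the fit is rate optimal if $\kappa=s-1$, and equivalent to the full fit if $\kappa=s$.

*Proof.* Let $b'=\min(b,s-1)$. As $V\supset P_{s-b'-1}$, we have $R_h=O(h^{s-b'})$. Expand

$$f_h=\sum_{j=0}^sh^jf_j+o(h^s),\qquad p_h=1+\sum_{i=1}^{b'}h^iq_i+o(h^{b'}),$$

with $f_j\in H_j$ and $q_i\in H_i$, and set $q_i=0$ for $i>b'$. The remainder of $p_h$ contributes $o(h^s)$ to (B.2). Hence $R_h=\sum_{j\le s}h^jR^{(j)}+o(h^s)$, where

$$R^{(j)}=(I-\Pi)f_j-\Pi\sum_{i=1}^jq_iR^{(j-i)}.$$

Condition (B.3) gives $\Pi J_j\subset J_j$, because $\Pi\phi=\phi-(I-\Pi)\phi$. By induction, $R^{(j)}\in J_j$ for $j\le s-1$. So $L(R^{(j)})=0$ for these $j$, and $L(R_h)=O(h^s)$.

Since $\psi\in V'$, we have $L\Pi=L$. If $\kappa=s$, it follows that

$$L(R^{(s)})=-\sum_{i=1}^sL(q_iR^{(s-i)})=0,$$

and $L(R_h)=o(h^s)$. The full fit satisfies the hypotheses with $\kappa=s$. Both assertions now follow from lemma 1. ∎

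*Proof of the upper bounds in theorems 1 and 2.* Let $T=P_t+D$ if $\kappa=s-1$, and $T=P_t+E$ if $\kappa=s$. Put $T_j=T\cap H_j$. We claim that, for $j\le s-1$, every $\phi\in H_j$ with $[T_j,\phi]=0$ has a *lift* $\phi+\phi'\in J_j$ with $\phi'\in P_{j-1}$.

We must solve $L(q\phi')=-L(q\phi)$ for all $q\in P_{\kappa-j}$. This linear system is solvable provided that $L(q\phi)=0$ whenever $L(q\,\cdot)$ vanishes on $P_{j-1}$. Take such a $q$, with homogeneous parts $q_i$, where $q_i=0$ outside the range $0\le i\le\kappa-j$. By (2.2),

$$L(q\chi)=[q(\partial)(G+F),\chi],\qquad\chi\in P_j.\tag{B.4}$$

The polynomial $q(\partial)F$ has no terms of degree below $j$. Vanishing on $P_{j-1}$ therefore implies that $q_i(\partial)G=0$ whenever $r-i<j$, and in particular that $q_{s-j}(\partial)G=0$. Consequently

$$L(q\phi)=[q_{r-j}(\partial)G+q_{s-j}(\partial)F,\ \phi]=0,$$

because the first argument lies in $T_j$. (When $\kappa=s-1$ we have $q_{s-j}=0$.) This proves the claim.

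Let $N_j$ be spanned by lifts of a basis of $\{\phi\in H_j:[T_j,\phi]=0\}$. Induction on the degree gives

$$P_j=(T\cap P_j)\oplus N_0\oplus\dots\oplus N_j.$$

Put $N=N_0\oplus\dots\oplus N_{s-1}$. Take $V=T$, and let $V'$ be the orthogonal complement of $N$ in $P_{s-1}$. Then $\dim V'=\dim V$, and no non-zero element of $V$ is orthogonal to $V'$, since $T\cap N=\{0\}$. On $P_{s-1}$, $\Pi$ is the projection onto $T$ along $N$, which gives (B.3). Finally, $L$ vanishes on $N$, so $\psi\in V'$. Lemma 2 applies. ∎

### B.2. Lower bounds

Let $W$ be the span of $w_1,\dots,w_m$. Functions that agree almost everywhere are identified.

**Lemma 3.** Let $p$ satisfy assumption 1 with $p(x)=1$. If a rate optimal estimator uses these $m$ sums, there is a bounded non-random sequence $\omega_n\in W$ such that

$$\int\omega_np_h\phi=[G,\phi]+O(h^{s-j}),\qquad\phi\in H_j,\quad 0\le j\le s-1.\tag{B.5}$$

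If the estimator is equivalent to the full fit, the sequence can be chosen so that also

$$\int\omega_np_h\phi=[G+F,\phi]+o(h^{s-j}),\qquad\phi\in H_j,\quad 1\le j\le s.\tag{B.6}$$

*Proof.* Take $g=1$, standard normal errors and $f(x+z)=\sum_{|\alpha|\le s}\zeta_\alpha z^\alpha$. Let $\tau=h^r\theta$ in the first case and $\tau=h^r\hat\theta$ in the second. For every fixed $\zeta$, the difference $h^r\tilde\theta-\tau$ is $O_p(h^s)$ in the first case and $o_p(h^s)$ in the second. By dominated convergence, the same is true when the $\zeta_\alpha$ are standard normal, independent of each other and of the design and errors.

Given the design, $\tau$ and the sums are then jointly normal with mean 0. The law of $\tau$ given the design and the sums is therefore normal with mean $S_n(\hat\omega)$ and variance $\rho_n^2$, where $\hat\omega\in W$ and $\rho_n$ depend only on the design. Among intervals of a given length, a normal law gives most mass to the one centred at its mean. Hence, for all $c>0$,

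$$P(|h^r\tilde\theta-\tau|\le c)\le P(\rho_n|\zeta_*|\le c),$$

where $\zeta_*$ is an independent standard normal variable. It follows that $\rho_n=O_p(h^s)$ in the first case and $\rho_n=o_p(h^s)$ in the second.

Now $\rho_n^2$ is the second moment of $\tau-S_n(\hat\omega)$ given the design. In the first case,

$$\rho_n^2=\sum_{|\alpha|\le s}h^{2|\alpha|}\{A_n(\hat\omega u^\alpha)-[G,u^\alpha]\}^2+\frac{A_n(\hat\omega^2)}{nh^d}.$$

In the second case $\tau=S_n(K\hat\psi)$, where $\hat\psi\in P_{s-1}$ depends only on the design. With probability tending to 1, it solves $A_n(K\hat\psi\phi)=[G,\phi]$ for all $\phi\in P_{s-1}$. Thus $\hat\psi\to\psi$, and $A_n(K\hat\psi\phi)\to[F,\phi]$ for $\phi\in H_s$, both in probability. Here

$$\rho_n^2=\sum_{|\alpha|\le s}h^{2|\alpha|}\big(A_n\{(\hat\omega-K\hat\psi)u^\alpha\}\big)^2+\frac{A_n\{(\hat\omega-K\hat\psi)^2\}}{nh^d}.$$

On the finite dimensional space $W+KP_{s-1}$ we have $A_n(w^2)=\{1+o_p(1)\}\int w^2$ uniformly. In both cases the last term therefore shows that $\hat\omega=O_p(1)$. By (B.1), applied to a basis of $W$,

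$$A_n(\hat\omega u^\alpha)=\int\hat\omega p_hu^\alpha+O_p(h^s).$$

The other terms of $\rho_n^2$ now give (B.5), and in the second case also (B.6), for $\hat\omega$ and with $O_p$ and $o_p$ in place of $O$ and $o$. With a suitable constant and a suitable null sequence, these finitely many bounds hold simultaneously with positive probability for all large $n$. Let $\omega_n$ be a value of $\hat\omega$ on that event. ∎

We use two kinds of design. It suffices to define them in a small ball around $x$, since they can then be extended to densities.

The *polynomial design* for $q\in H_i$, $i\ge1$, is $p(x+z)=1+q(z)$. It has $p_h=1+h^iq$.

The *rough design* for $\eta\in C_c^\infty(R^d\setminus\{0\})$ is

$$p(x+z)=1+\sum_{l\ge1}h_l^{b+1/2}\,\eta(z/h_l),$$

where $(h_l)$ is a subsequence of the bandwidths with $h_1$ small and $h_{l+1}\le h_l/(l+1)$. The series and its derivatives up to order $b$ converge uniformly, so assumption 1 holds. At $z=h_lu$, with $u$ bounded and $l$ large, the terms before the $l$th vanish and those after it sum to $o(h_l^{b+1/2})$. Along this subsequence,

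$$p_h=1+h^{b+1/2}\{\eta+o(1)\}.\tag{B.7}$$

*Proof of the lower bounds in theorems 1 and 2.* For $w\in W$ define ${\rm mom}(w)\in P_{s-1}$ by $[{\rm mom}(w),\phi]=\int w\phi$ for $\phi\in P_{s-1}$. Put

$$M={\rm mom}(W),\qquad\mathcal A=\{w\in W:{\rm mom}(w)=G\}.$$

By (B.5), every limit point of a sequence from lemma 3 lies in $\mathcal A$. So $\mathcal A$ is a non-empty affine space, and it does not contain 0. Let $M_j\subset H_j$ consist of the degree $j$ parts of those elements of $M$ that have no terms of lower degree. Then

$$m\ge\dim W=\dim\mathcal A+\sum_{j=0}^{s-1}\dim M_j.\tag{B.8}$$

*Step 1: $D\cap H_j\subset M_j$ in theorem 1, and $E\cap H_j\subset M_j$ in theorem 2.* Since $\mathcal A$ is non-empty, $G\in M_r$. Let $q\in H_i$ with $1\le i\le s-1$. Apply lemma 3 to the locally uniform design and to the polynomial design for $q$, obtaining $\omega_n$ and $\omega_n'$. Pass to a subsequence along which $\omega_n'\to\omega'\in\mathcal A$. Subtracting the two relations (B.5) gives

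$$\int h^{-i}(\omega_n-\omega_n')\phi=\int\omega_n'q\phi+O(h^{s-i-j}),\qquad\phi\in H_j.$$

For $j\le s-i-1$ the right-hand side tends to $[G,q\phi]=[q(\partial)G,\phi]$. The truncations of elements of $M$ to a given degree form a finite dimensional, hence closed, space. So some element of $M$ agrees with $q(\partial)G$ up to degree $s-i-1$. If $q(\partial)G\ne0$, its degree is $r-i\le s-i-1$, and therefore $q(\partial)G\in M_{r-i}$.

In theorem 2, relation (B.6) also covers $j=s-i$. The remainder is then $o(1)$, and the limit is $\int\omega'q\phi=[F,q\phi]=[q(\partial)F,\phi]$. If $q(\partial)G=0$, some element of $M$ thus agrees with $q(\partial)F$ up to degree $s-i$, so $q(\partial)F\in M_{s-i}$. Polynomials $q\in H_i$ with $i\ge s$ produce only constants, which lie in $D$.

*Step 2: $\dim\mathcal A\ge\dim P_t-\sum_{j\le t}\dim M_j$.* The right-hand side is the dimension of

$$Z=\Big\{\phi\in P_t:\ \int w\phi=0\text{ for all }w\in W\Big\}.$$

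We may assume that $Z\ne\{0\}$. Since $\mathcal A$ is non-empty, $[G,\phi]=0$ on $Z$. Apply lemma 3 to the rough design for $\eta$. For $\phi\in Z$, relations (B.5) and (B.7) give, along the subsequence,

$$h^{b+1/2}\Big\{\int\omega_n\eta\phi+o(1)\Big\}=O(h^{s-t})=O(h^{b+1}).$$

Taking a limit point, we see that for every $\eta$ there is a $w\in\mathcal A$ with $\int w\eta\phi=0$ for all $\phi\in Z$.

The products $w\phi$, with $w\in W$ and $\phi\in Z$, span a finite dimensional space. Choose a finite dimensional $\mathcal T\subset C_c^\infty(R^d\setminus\{0\})$ such that no non-zero element of this span has zero integral against all of $\mathcal T$. Consider the smooth map

$$\Phi:\mathcal A\times\mathcal T\to Z^*,\qquad\Phi(w,\eta)(\phi)=\int w\eta\phi.$$

If $w\in\mathcal A$ and $0\ne\phi\in Z$, then $w\phi\ne0$, because the zeros of $\phi$ form a null set. Hence the linear map $\Phi(w,\cdot)$ is onto, and $\Phi$ is a submersion. Its zero set is a manifold of dimension $\dim\mathcal A+\dim\mathcal T-\dim Z$. We have just shown that this manifold projects onto $\mathcal T$. A smooth image of a manifold of lower dimension would be a null set in $\mathcal T$, so $\dim\mathcal A\ge\dim Z$.

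Step 2 and (B.8) give $m\ge\dim P_t+\sum_{j>t}\dim M_j$. Step 1 completes both proofs. ∎

*Proof of corollary 1.* Here $t\le\lfloor s/2\rfloor$. Degrees up to $\lfloor s/2\rfloor$ contribute at most $\dim P_{\lfloor s/2\rfloor}$ to $m_{\rm eq}$. A higher degree $j$ contributes at most $\dim H_{r-j}+\dim H_{s-j}$, and $r-j<s-j\le\lfloor s/2\rfloor$. Sum over $j$. ∎

### B.3. Least squares and special cases

*Proof of theorem 3.* The space $V_\kappa$ contains $\psi=\sum_jQ_j\psi$. It contains 1, because $L(G)=[G,G]>0$ implies $Q_0(\psi G)\ne0$.

Suppose that $V\supset V_\kappa$ is layered. Then $(I-\Pi)P_j$ is spanned by polynomials $\phi\in O_i$, $i\le j$, that are orthogonal to $V$. For such $\phi$ and $q\in P_{\kappa-i}$,

$$L(q\phi)=\langle Q_i(\psi q),\phi\rangle=0.$$

So $\phi\in J_i\subset J_j$, and lemma 2 gives sufficiency.

Conversely, suppose that the fit is rate optimal. By lemma 1, $L(R_h)=O(h^s)$ in every model. Take $f(x+z)=\phi(z)$ with $\phi\in H_j$ and $j\le s-1$. The locally uniform design gives $L\{(I-\Pi)\phi\}=0$. As $\Pi$ is now an orthogonal projection, this means that $\psi\in V$, so $L\Pi=L$. Whenever $p_h=1+h^a\{\eta+o(1)\}$ with $a>0$, equation (B.2) then yields

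$$L(R_h)=-L\{(p_h-1)R_h\}=-h^{a+j}\big(L\{\eta(I-\Pi)\phi\}+o(1)\big).$$

For $j\le t$ the rough designs have $a+j<s$. They show that $K\psi(I-\Pi)\phi=0$ almost everywhere, so $\phi\in V$. Thus $P_t\subset V$.

The uniform and polynomial designs show that $L\{q(I-\Pi)\phi\}=0$ for $\phi\in P_j$ and $q\in P_{s-1-j}$. Apply this to $\phi\in O_j$ orthogonal to $V\cap O_j$. Since $V$ is layered, $\Pi\phi=0$, so $\langle Q_j(\psi q),\phi\rangle=0$. Hence $Q_j(\psi q)\in V$, and $V\supset V_{s-1}$.

An equivalent fit is rate optimal, so $V$ contains 1 and $\psi$. Lemma 1 and (2.3) then give $L(R_h)=o(h^s)$. The same argument now applies to $q\in P_{s-j}$ and gives $V\supset V_s$.

It remains to bound the dimensions. The polynomial $Q_j(\psi q)$ is determined by the functional $L(q\,\cdot)$ on $P_j$. The $q\in P_{\kappa-j}$ with $q(\partial)G=0$ form a subspace of codimension at most $\dim D$. For these $q$, by (B.4), the functional is $[q_{s-j}(\partial)F,\cdot\,]$, and $q_{s-j}(\partial)F\in T_j$, with $T_j$ as in Appendix B.1. Thus

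$$\dim Q_j(\psi P_{\kappa-j})\le\dim T_j+\dim D.$$

Sum over those $j\in\{0,\dots,s-1\}$ that exceed $t$, and add $\dim P_t$. ∎

*Proof of theorem 4.* Let $\pi_\alpha$ be the product of the monic orthogonal polynomials of degrees $\alpha_l$ for the weights $K_l$. The $\pi_\alpha$ with $|\alpha|=j$ form an orthogonal basis of $O_j$. Since $\Lambda$ is a lower set, its monomials span the same space as $\{\pi_\alpha:\alpha\in\Lambda\}$, which is layered.

Call $\alpha$, with $|\alpha|<s$, *needed* if $L(u^\gamma\pi_\alpha)\ne0$ for some $\gamma$ with $|\alpha+\gamma|\le\kappa$. The condition of theorem 3 says that $\Lambda$ contains all needed indices and all $\alpha$ with $|\alpha|\le t$.

An orthogonal polynomial for an even weight has simple real zeros, placed symmetrically about 0 (Szegő, 1975). All its coefficients of the same parity as its degree are therefore non-zero. In the expansion

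$$\psi=\sum_{|\mu|<s}\frac{\partial^\nu\pi_\mu(0)}{\langle\pi_\mu,\pi_\mu\rangle}\,\pi_\mu,$$

the non-zero terms are thus exactly those with $\mu=\nu+2\beta$ and $|\beta|\le k-1$.

If $\alpha$ is needed, then $\int Ku^\gamma\pi_\alpha\pi_\mu\ne0$ for one of these $\mu$. Orthogonality and parity in each co-ordinate give $\alpha\le\mu+\gamma$ and $\alpha+\gamma=\mu+2\beta'$ for some multi-index $\beta'$. Hence

$$\alpha\le\nu+2\beta+\beta',\qquad 2|\beta+\beta'|\le\kappa-|\nu|.$$

If $\kappa=s-1$, then $|\beta+\beta'|\le k-1$, so $\alpha$ lies below an index listed in (a). If $\kappa=s$, then either $\beta'=0$ and $\alpha\le\nu+2\beta$, or $\beta'_l\ge1$ for some $l$ and

$$\alpha\le\nu+2(\beta+\beta'-e_l)+e_l,\qquad|\beta+\beta'-e_l|\le k-1.$$

In both cases $\alpha$ lies below an index listed in (b).

Conversely, let $|\beta|=k-1$. The index $\nu+2\beta$ is needed, with $\gamma=0$. For $\alpha=\nu+2\beta+e_l$, the three-term recurrence gives $u_l\pi_\alpha=\pi_{\alpha+e_l}+c\,\pi_{\nu+2\beta}$ with $c>0$. The first term is orthogonal to $\psi$ and the second is not. So $\alpha$ is needed when $\kappa=s$.

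Finally, let $k=1$ and drop the symmetry. The expansion of $\psi$ involves only $\mu=\nu$ and $\mu=\nu+e_l$. For a needed $\alpha$, orthogonality gives $\alpha\le\mu+\gamma$ and $\alpha+\gamma=\mu+\delta$, with $\delta\ge0$ and $|\delta|\le s-|\mu|$. Thus $\alpha\le\mu+\delta/2$. If $\mu=\nu+e_l$, then $|\delta|\le1$ and $\alpha\le\mu$. If $\mu=\nu$, then $|\delta|\le2$ and $\alpha\le\nu+e_l$ for some $l$. ∎

*Proof of corollary 2.* For $|\alpha|=s$ we have $L(\pi_\alpha)=0$ and $u^\alpha-\pi_\alpha\in P_{s-1}$. Hence

$$[F,u^\alpha]=-\partial^\nu\pi_\alpha(0).\tag{B.9}$$

So $F$ is a combination of the $u^{\nu+2\beta}$, $|\beta|=k$, with all coefficients non-zero. The space $E$ is spanned by $D$ and the $\partial^\gamma F$ with $\gamma\not\le\nu$ and $|\gamma|\le s$.

Call a variable $u_l$ *outside* if $\nu_l=0$. Only $O(d^{k-1})$ multi-indices of degree at most $s$ involve fewer than $k$ outside variables. If $\gamma$ involves more than $k$, then $\partial^\gamma F=0$. If it involves exactly $k$, with index set $B$, then $\partial^\gamma F$ is a multiple of $u^\mu\prod_{l\in B'}u_l$ for some $\mu\le\nu$ and $B'\subset B$. Every such monomial with $B'=B$ occurs, and there are $c_\nu\binom dk+O(d^{k-1})$ of them. Those with $B'\ne B$ number $O(d^{k-1})$. Since $t\le k$, the space $P_t$ adds only $O(d^{k-1})$ further monomials. This gives $m_{\rm eq}$.

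An index of the smallest lower set also involves at most $k$ outside variables. Those that involve exactly $k$ have outside exponents in $\{1,2\}^k\setminus\{(2,\dots,2)\}$ and remaining part at most $\nu$. All such combinations occur, which gives the second count. ∎

*Proof of corollary 3.* Parts (a) and (b) are cases of theorem 4. For (c), we choose the lifts in the construction of Appendix B.1, with $\kappa=4$.

Let $\Lambda$ be the lower set of part (b). For $\alpha\notin\Lambda$ with $|\alpha|\le3$, the polynomial $\pi_\alpha$ is a lift of $u^\alpha$, because $\alpha$ is not needed. The only other monomial of degree at most 3 missing from (5.1) is $u_\lambda^3$. With $c=L(u_\lambda^4)/2$, the polynomial $u_\lambda^3-cu_\lambda$ is a lift of it, by parity and because $L(u_\lambda^2)=2$.

The instruments are thus the elements of the span of $\Lambda$ that are orthogonal to $u_\lambda^3-cu_\lambda$. By parity they include every term of (5.1) except $u_\lambda$. By the choice of $c$ they include $u_\lambda\psi$, which is a non-zero multiple of $u_\lambda(u_\lambda^2-\sigma_K^2)$. These $3d$ functions form a basis. ∎

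*Proof of theorem 5.* By uniqueness, $\psi$ and $F$ are invariant under orthogonal transformations. So $\psi$ is a polynomial in $|u|^2$ of degree less than $k$, and $F=c|u|^{2k}$. If $c=0$, equation (2.2) would give $\int K|u|^2\psi^2=L(|u|^2\psi)=0$. Hence $c\ne0$.

The next step is classical; see Reznick (1992). The form $|u|^{2k}$ is a multiple of the average of $(z\cdot u)^{2k}$ over unit vectors $z$. Therefore, for $\chi\in H_{2k}$, $[F,\chi]$ is a fixed non-zero multiple of the mean of $\chi$ over the unit sphere. Taking $\chi=q^2|u|^{2(k-i)}$ shows that the bilinear form $[F,qq']$ on $H_i\times H_{2k-i}$ has rank $\dim H_i$ for $i\le k$. Thus

$$\dim(E\cap H_j)=\dim H_{\min(j,2k-j)},\qquad0\le j<2k.$$

In particular $P_t\subset P_k\subset E$. Summation gives the stated value of $m_{\rm eq}$, which is also the dimension of (A.1).

We now verify the hypotheses of lemma 2. Polynomials are spanned by the functions $|u|^{2a}\mathcal Y$, with $\mathcal Y$ harmonic and homogeneous of some degree $l$. On every sphere about 0, such a $\mathcal Y$ is orthogonal to all polynomials of degree below $l$ (Stein and Weiss, 1971, chapter IV). Among those functions with $2a+l<2k$, the ones with $a+l\le k$ span (A.1). In particular $\psi\in V$.

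Let $\phi=|u|^{2a}\mathcal Y$ have degree $j=2a+l<2k$, with $a+l>k$. Since $K$ is radial, $\Pi\phi$ is $\mathcal Y$ times a polynomial in $|u|^2$ of degree at most $k-l<a$. Hence $(I-\Pi)\phi$ lies in $P_j$ and equals $\mathcal Y$ times a radial function. Any $q\in P_{2k-j}$ has degree below $l$. Integration over spheres gives $L\{q(I-\Pi)\phi\}=0$. So (B.3) holds with $\kappa=s$, and lemma 2 completes the proof. ∎
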